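\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nD}{\|\Delta\|_{\EE}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Sensor Network Localization from Upper Bounds:\\
Sharp Thresholds when Almost Every Distance is Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\begin{abstract}
\noindent
We consider Sensor Network Localization, SNL, with non-line-of-sight errors.
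Each measured distance is correct with probability $q$. All the others are
increased by an adversary, and we are not told which are which.
We show that an $\ell_1$ Semidefinite Programming, SDP, relaxation over the
Euclidean Distance Matrix, EDM, cone recovers a random network \emph{exactly}
from $O(\log n)$ correct measurements per sensor. The fraction of correct
data can be as small as order $(\log n)/n$. The relaxation has no parameters.

We find the sharp threshold for this relaxation, and the sharp threshold for
recovery by any method. Let $q_0$ be the value of $q$ at which every sensor
first has one correct measurement. Recovery becomes possible at $2q_0$. The
threshold of the SDP is given by a formula in the volumes of certain
halfspaces. It is at most $\frac94q_0$ in the plane and less than $2.72\,q_0$
in every dimension. It equals $2q_0$ if all pairs are in range and the region
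is centrally symmetric.

The proofs rest on a deterministic error bound for networks covered by
cliques. This bound also gives stability under noise.
\end{abstract}

\section{Introduction}
\label{sect:intro}

We consider the problem of locating $n$ wireless sensors from measured
distances between the pairs that are within radio range. A distance is
usually obtained from the travel time of a signal. If the line of sight,
LOS, is blocked, then the signal arrives by a longer path and the
measurement is too large. Such non-line-of-sight, NLOS, errors can be large,
and they can affect most of the links, see \cite{GC}. In that case the data
are only \emph{upper bounds}, of which an unknown few are tight.

Ding, Krislock, Qian and Wolkowicz \cite{DKQW} modelled SNL, including upper
bounds, as a nearest EDM problem. They observed that a large clique destroys
strict feasibility of the SDP relaxation, and that this can be exploited.
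They used the $\ell_2$ norm, and left an error analysis of the $\ell_1$ and
$\ell_2$ norms for future work.

In this paper we show that the same degeneracy of cliques makes the $\ell_1$
relaxation a nearly optimal corrector of NLOS errors. The method is to find
the EDM that lies below the data and is nearest to the data in the $\ell_1$
norm. Suppose that each link is LOS independently with probability $q$, and
that all other measurements are inflated arbitrarily. Clearly each sensor
needs at least one correct measurement. This already requires $q\geq q_0$,
where $q_0$ corresponds to order $\log n$ LOS links per sensor. We prove:
\begin{itemize}
\item exact recovery is impossible below $2q_0$ and possible above $2q_0$;
\item the SDP has its own sharp threshold $q_1$, which we determine, and
$2q_0\leq q_1\leq(1+1/r)^rq_0$ in dimension $r$.
\end{itemize}
Thus in the plane the SDP needs at most $9/8$ times as many correct
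measurements as the best method of unlimited running time. For example, take
$n$ random points in a square, with all pairs measured. If each point has on
average $(2+\epsilon)\log n$ correct distances, hidden among its $n-1$
measurements, then the SDP returns the configuration exactly. With
$(2-\epsilon)\log n$, no method can.

\subsection{Related Work and Applications}

The $\ell_1$ SDP relaxation for SNL is due to Biswas and Ye \cite{BY}. Its
exactness for correct data is characterized in \cite{SY}. The clique
reduction of \cite{DKQW} is developed further in \cite{KW}, and for noisy
data in \cite{DKVW}. Javanmard and Montanari \cite{JM} bound the error of an
SDP on random geometric graphs when \emph{every} measurement is accurate to
within a known tolerance. They list grossly incorrect measurements, for
example those caused by obstacles, as an open direction.

The closest earlier work is by Ekambaram, Fanti and Ramchandran \cite{EFR}.
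They propose an SDP for NLOS localization and prove that it is exact when the
network has a property that they call non-contractibility. Stretching a
configuration against distance constraints is also the idea behind maximum
variance unfolding \cite{WS}. So the form of our relaxation is not new. Our
contribution is to determine how many correct measurements it needs, and how
many are needed by any method.

Guarantees for robust multidimensional scaling \cite{DW} and robust principal
component analysis \cite{CLMW} allow errors of either sign in a small
fraction of the entries. A fraction close to one is allowed in
\cite{GWLCM,CJSC}, provided that the errors have independent random signs.
Those results do not cover NLOS errors, which all have the same sign.

We borrow several ideas. Semidefiniteness can replace a trace penalty in
robust recovery, see e.g.\ \cite{LSC}. A random instance modified by an
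adversary is a semirandom model, as in \cite{FK}. That an SDP succeeds as
soon as no single vertex obstructs it is familiar from community detection
\cite{HWX}.

\subsection{Outline}

Section \ref{sect:form} contains the model, the relaxation, and the two main
theorems. In Section \ref{sect:geom} we use cliques to describe the
difference between an arbitrary EDM and the true one. Section
\ref{sect:relax} is the core of the paper. It proves the deterministic error
bound, Theorem \ref{thm:bound}, and a uniqueness theorem. The thresholds are
derived in Section \ref{sect:random}. Noise and the estimation of positions
are treated in Section \ref{sect:noise}. We close with a summary and open
questions in Section \ref{sect:concl}.

\section{SNL Problem Formulation}
\label{sect:form}

Let the sensors $p_1,\ldots,p_n\in\R^r$ be the rows of $P$, and let
$D^*_{ij}=\|p_i-p_j\|^2$. For a radio range $R$, the edge set is
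\[
\EE=\{ij:\ i\neq j,\ \|p_i-p_j\|\leq R\}.
\]
We write $N_i$ for the set of neighbours of $i$, $d_i=|N_i|$, and
$m_i=d_i^{-1}\sum_{j\in N_i}p_j$. The LOS edges form a subset
$\LL\subseteq\EE$. Sums over edges are always over ordered pairs. We call
the measurements $U=(U_{ij})_{ij\in\EE}$ \emph{admissible} if
\[
U_{ij}=U_{ji}\geq D^*_{ij}\quad\forall ij\in\EE,\qquad
U_{ij}=D^*_{ij}\quad\forall ij\in\LL.
\]
We are given $\EE$ and $U$, but not $\LL$.

Let $e$ be the vector of ones, $J=I-\frac1nee^T$, and
$\KK(Y)=\diag(Y)e^T+e\diag(Y)^T-2Y$. The map $\KK$ is a bijection from
$\{Y\succeq0: Ye=0\}$ onto the cone of EDMs of all embedding dimensions. Its
inverse is $D\mapsto-\frac12JDJ$. The true solution is $Y^*=JPP^TJ$. The
relaxation is
\begin{equation}
\label{eq:sdp}
(SNL_U)\qquad
\begin{array}{rl}
\min & \sum_{ij\in\EE}\left(U_{ij}-\KK(Y)_{ij}\right)\\[2pt]
\mbox{subject to} & \KK(Y)_{ij}\leq U_{ij}\quad\forall ij\in\EE\\[2pt]
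& Ye=0,\quad Y\succeq0.
\end{array}
\end{equation}

The main theorems concern the following model. An event holds \emph{with
high probability}, w.h.p., if its probability tends to $1$ as $n\to\infty$.

\begin{assumption}
\label{ass:random}
The dimension $r\geq2$ and a compact convex set $\Omega\subset\R^r$ of volume
$1$ are fixed. The sensors are independent and uniform in $\Omega$. The range
$R=R(n)\leq\diam\Omega$ is such that $k:=nR^r$ satisfies $k/\log n\to\infty$.
Given $P$, each edge belongs to $\LL$ independently with probability
$q=q(n)$.
\end{assumption}

The degrees are then of order $k$. For $x\in\Omega$, let
$\Omega_x=\{y\in\Omega:\|y-x\|\leq R\}$, let $g(x)$ be the centroid of
$\Omega_x$, and define
\[
v(x)=\vol\Omega_x,\qquad
h(x)=\min\left\{\vol(\Omega_x\cap H):
H\mbox{ a closed halfspace},\ x,g(x)\in H\right\}.
\]
Gr\"unbaum's theorem \cite{Gr} states that a halfspace containing the
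centroid of a convex body in $\R^r$ contains at least the fraction
$(r/(r+1))^r$ of its volume. Also, some hyperplane passes through both $x$
and $g(x)$. Hence $(r/(r+1))^rv\leq h\leq v/2$.

For a positive function $f$ on $\Omega$, let $q[f]$ be the solution of
\begin{equation}
\label{eq:qf}
n\int_\Omega\exp\left(-q[f]\,nf(x)\right)dx=1,
\qquad\mbox{and put}\qquad q_0:=q[v],\quad q_1:=q[h].
\end{equation}
At $q=q_0$, about one sensor is expected to have no LOS edge. Both $q_0$ and
$q_1$ are of order $(\log n)/k$, and so they tend to zero. The bounds on $h$
give
\begin{equation}
\label{eq:ratio}
2q_0\leq q_1\leq\left(1+\tfrac1r\right)^rq_0.
\end{equation}

A \emph{decoder} is any measurable map from the data $(\EE,U)$ to $n\times n$
matrices. It may depend on $\Omega,R$ and $q$. It \emph{succeeds} on
$(P,\LL)$ if it returns $D^*$ for every admissible $U$.

\begin{thm}
\label{thm:main}
Let Assumption \ref{ass:random} hold, and fix $0<\epsilon<1$.
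\begin{enumerate}
\item If $q\geq(1+\epsilon)q_1$, then w.h.p.\ $Y^*$ is the unique optimum of
$SNL_U$ for every admissible $U$.
\item If $q\leq(1-\epsilon)q_1$, then w.h.p.\ there is an admissible $U$ for
which $Y^*$ is not optimal.
\item If $q\geq(2+\epsilon)q_0$, then some decoder succeeds w.h.p.
\item If $q\leq(2-\epsilon)q_0$, then every decoder succeeds with probability
tending to $0$.
\end{enumerate}
\end{thm}

\begin{rem}
Both bounds in \eqref{eq:ratio} are asymptotically attained. Let
$R=\diam\Omega$, so that $q_0=(\log n)/n$. If $\Omega$ is centrally
symmetric, then $h\equiv\frac12$ and $q_1=2q_0$, i.e.\ the SDP is optimal.
If $\Omega$ is a simplex, then $h=(r/(r+1))^r$ on a set of positive volume,
and $q_1/q_0\to(1+1/r)^r$.
\end{rem}

\begin{rem}
Anchors play no role, in agreement with \cite{DKQW}. Constraints that $Y^*$
satisfies, such as known anchor-anchor distances, can be added without
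affecting Item 1. Any $r+1$ affinely independent anchors then fix the
absolute positions. The choice of objective does matter. Least squares over
the EDM cone fails as soon as one measurement is inflated, since
$(1+t)D^*$ then fits $U$ better than $D^*$ for small $t>0$.
\end{rem}

The second theorem allows errors on the LOS edges as well. Positions are
estimated from a best rank $r$ approximation of the optimum, as in Method 2
of \cite{DKQW}.

\begin{thm}
\label{thm:noise}
Let Assumption \ref{ass:random} hold, fix $0<\epsilon<1$, and let
$q\geq(1+\epsilon)q_1$. There is $C=C(\Omega,\epsilon)$ such that w.h.p.\
the following holds for all $\nu\geq0$ and all $U$ with $U\geq D^*$ on $\EE$
and $U\leq D^*+\nu$ on $\LL$. If $Y$ is optimal for $SNL_U$, and $Y_r$ is a
best rank $r$ approximation of $Y$ in the Frobenius norm, then
\[
\frac1{nk}\sum_{ij\in\EE}\left|\KK(Y)_{ij}-D^*_{ij}\right|\leq C\nu,
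\qquad
\frac1{n^2}\sum_{i,j=1}^n\left|(Y_r-Y^*)_{ij}\right|\leq\frac{C\nu}{R^4}.
\]
\end{thm}

Noise of either sign with a known bound is covered by adding that bound to
$U$. The second error measure is the one used in \cite{JM}. With all
measurements accurate to within $\nu$, the upper bound there is
$Ck^5\nu/R^4$, and the lower bound for the SDP studied there has order
$\min\{1,\nu/R^4\}$. Theorem \ref{thm:noise} has no factor $k^5$, and it
needs only $O(\log n)$ accurate measurements per sensor.

\section{Distance Geometry}
\label{sect:geom}

This section and the next are deterministic. We scale so that $R=1$.

\subsection{Networks Covered by Cliques}

Suppose that the sensors are partitioned into cliques, which we call
\emph{cells}. Two cells are \emph{adjacent} if an edge joins them. They are
\emph{linked} if their union is a clique. Each cell is adjacent and linked to
itself.

\begin{assumption}
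\label{ass:cells}
The graph is connected. For some $k>0$ and some integer $\kappa\geq2$, it has
a partition into cells with the following properties.
\begin{enumerate}
\item Each cell has at most $\kappa k$ sensors and is adjacent to at most
$\kappa$ cells.
\item Any two adjacent cells are joined by a chain of at most $\kappa$ links.
\item For each cell $a$ there are affine functions $\lambda_{a,l}$, $l\in a$,
such that for all $x\in\R^r$,
\[
\sum_{l\in a}\lambda_{a,l}(x)=1,\qquad
\sum_{l\in a}\lambda_{a,l}(x)p_l=x,\qquad
|\lambda_{a,l}(x)|\leq\frac\kappa k\left(1+\|x-p_l\|\right).
\]
\end{enumerate}
\end{assumption}

Item 3 says that the sensors of a cell are numerous and are not concentrated
near a hyperplane. No convexity is required, so the network may have holes.
We regard $\lambda_a(x)$ as a vector in $\R^n$ supported on $a$.

In Sections \ref{sect:geom} and \ref{sect:relax}, $c$ and $C$ denote positive
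constants that depend only on $r$ and $\kappa$. They may change from line to
line. All other constants may also depend on $r$ and $\kappa$. By Item 3,
each cell affinely spans $\R^r$ and has at least $k/(2\kappa)$ sensors.
Therefore $ck\leq d_i\leq Ck$.

\subsection{Local Structure of the Error}

Let $D$ be any EDM, say $D_{ij}=\|w_i-w_j\|^2$ with $w_i\in\R^n$. Put
$\Delta=D-D^*$ and
\begin{equation}
\label{eq:rho}
\rho_i=\frac1k\sum_{j\in N_i}|\Delta_{ij}|,\qquad
\tau_i=\frac1k\sum_{j:\ \mathrm{hop}(i,j)\leq\kappa}\rho_j,\qquad
\nD=\sum_{ij\in\EE}|\Delta_{ij}|=k\sum_i\rho_i,
\end{equation}
where $\mathrm{hop}$ is the graph distance. Thus $\rho_i$ measures the error
at sensor $i$, and $\tau_i$ measures the average error around it.

For every $\alpha\in\R^n$ with $e^T\alpha=0$ we have
\begin{equation}
\label{eq:alpha}
\Big\|\sum_l\alpha_lw_l\Big\|^2-\Big\|\sum_l\alpha_lp_l\Big\|^2
=-\tfrac12\alpha^T\Delta\alpha.
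\end{equation}
If $\alpha$ is supported on a clique, then the right side involves only
edges. If, in addition, $\alpha$ is an affine dependency of the $p_l$ and
$\Delta$ vanishes on the clique, then $\sum\alpha_lw_l=0$. This is the loss
of strict feasibility found in \cite{DKQW}. The following lemma is a
quantitative form of it. The important point is that the bounds are
\emph{linear} in the error.

\begin{lem}
\label{lem:local}
Let Assumption \ref{ass:cells} hold, and let $i$ be a sensor in the cell $a$.
There is an affine map $F:\R^r\to\R^n$, with linear part $Q$, for which the
quantities
\[
\Xi=Q^TQ-I,\qquad z_j=w_j-F(p_j),\qquad u_j=Q^Tz_j
\]
satisfy, for all $j$ in cells adjacent to $a$,
\begin{equation}
\label{eq:localbound}
\|\Xi\|\leq C\tau_i,\qquad \|z_j\|^2+\|u_j\|\leq C(\rho_j+\tau_i).
\end{equation}
Moreover, for all $l,j$,
\begin{equation}
\label{eq:expand}
\Delta_{lj}=(p_l-p_j)^T\Xi(p_l-p_j)+2\ip{u_l-u_j}{p_l-p_j}+\|z_l-z_j\|^2.
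\end{equation}
\end{lem}

\begin{proof}
Equation \eqref{eq:expand} follows by expanding
$w_l-w_j=Q(p_l-p_j)+z_l-z_j$.

Let $\BB$ be the ball of radius $\kappa+1$ about $p_i$. We consider only
cells within $\kappa$ links of $a$. Their sensors are within $\kappa$ hops of
$i$. For such a cell $b$ we have $|\lambda_{b,l}|\leq C/k$ on $\BB$. Define
\[
F_b(x)=\sum_{l\in b}\lambda_{b,l}(x)w_l,\qquad
\Theta_{bb'}(x,y)=\|F_b(x)-F_{b'}(y)\|^2-\|x-y\|^2.
\]
If $b,b'$ are linked, then \eqref{eq:alpha} with
$\alpha=\lambda_b(x)-\lambda_{b'}(y)$ gives
\begin{equation}
\label{eq:Theta}
|\Theta_{bb'}(x,y)|\leq\frac C{k^2}\sum_{l,l'\in b\cup b'}|\Delta_{ll'}|
\leq C\tau_i,\qquad x,y\in\BB.
\end{equation}
We take $F=F_a$. Since $\Theta_{aa}(x,y)=(x-y)^T\Xi(x-y)$, the bound on $\Xi$
follows.

Now fix $j$ in a cell adjacent to $a$, and put
$\Psi_b(y)=\|w_j-F_b(y)\|^2-\|p_j-y\|^2$. If $b$ is the cell of $j$, then
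\eqref{eq:alpha} with $\alpha=e_j-\lambda_b(y)$, where $e_j$ is the $j$-th
unit vector, gives $\sup_\BB|\Psi_b|\leq C(\rho_j+\tau_i)$. For linked cells
$b,b'$, expanding the squares shows that
\[
\Psi_{b'}(y)=\Psi_b(y)+\Theta_{bb'}(p_j,y)-\Theta_{bb}(p_j,y)
+2\ip{w_j-F_b(p_j)}{F_b(y)-F_{b'}(y)}.
\]
The two vectors in the inner product have squared norms $\Psi_b(p_j)$ and
$\Theta_{bb'}(y,y)$. With \eqref{eq:Theta} we get
$\sup_\BB|\Psi_{b'}|\leq2\sup_\BB|\Psi_b|+C\tau_i$. We apply this along a
chain of at most $\kappa$ links from the cell of $j$ to $a$, and obtain
$\sup_\BB|\Psi_a|\leq C(\rho_j+\tau_i)$. Finally,
\[
\Psi_a(y)=\|z_j\|^2+2\ip{u_j}{p_j-y}+\Theta_{aa}(p_j,y),
\]
and $\BB$ contains the unit ball about $p_j$. This yields
\eqref{eq:localbound}.
\end{proof}

\begin{cor}
\label{cor:zero}
Let Assumption \ref{ass:cells} hold. If $\nD=0$, then $D=D^*$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:local}, each cell has an affine isometry that maps $p_j$ to
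$w_j$ on all adjacent cells. The isometries of two adjacent cells agree on a
cell, so they are equal. The graph is connected, so one isometry serves for
all the sensors.
\end{proof}

\section{The SDP Relaxation based on Upper Bounds}
\label{sect:relax}

Assumption \ref{ass:cells} is in force throughout this section. Let
$A_\EE,A_\LL$ be the adjacency matrices of $\EE,\LL$, and let $0<q\leq1$. We
require that $\LL$ resembles $\EE$ in the spectral norm:
\begin{equation}
\label{eq:spectral}
\|M\|\leq\eta k,\qquad M:=q^{-1}A_\LL-A_\EE,
\end{equation}
where $0<\eta\leq1$ is a small constant. With $t^+=\max\{t,0\}$, let
\[
\Gamma=\frac1q\sum_{ij\in\LL}\Delta_{ij}^+.
\]
If $U$ is admissible and $D\leq U$ on $\EE$, then $\Gamma=0$.

Our aim is to show that an EDM cannot increase the sum of the squared edge
lengths without lengthening some LOS edge. Fix a large constant $K\geq1$, and
let
\[
S=\{i:\ \rho_i>K\tau_i\}.
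\]
We call the sensors in $S$ \emph{exceptional}, and the others
\emph{ordinary}. Errors that are spread over many sensors are controlled by
\eqref{eq:spectral}. Errors that are concentrated at exceptional sensors
reduce to problems for one sensor at a time.

\subsection{Ordinary Sensors}

\begin{lem}
\label{lem:ordinary}
For every $K\geq1$ and $\theta>0$ there is $\eta>0$ such that
\eqref{eq:spectral} implies, for every EDM $D$,
\[
\sum_{ij\in\EE,\ i,j\notin S}\Delta_{ij}^+\leq\Gamma+\theta\nD.
\]
\end{lem}

\begin{proof}
It is enough to show that
$\big|\sum_{i,j\notin S}M_{ij}\Delta_{ij}^+\big|\leq\theta\nD$. We split this
sum into blocks $(a\setminus S)\times(b\setminus S)$, where $a,b$ are
adjacent cells. Let $T_{ab}=\max_{l\in a\cup b}\tau_l$. Then $kT_{ab}$ is at
most the sum of $\rho_j$ over the cells within $\kappa+1$ adjacency steps of
$a$. Hence
\begin{equation}
\label{eq:sumT}
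\sum_{a,b\ \mathrm{adjacent}}k^2T_{ab}\leq C\nD.
\end{equation}

Fix a block. If $T_{ab}=0$, then it contributes nothing. Otherwise, apply
Lemma \ref{lem:local} at any sensor of $a$, and put the origin at that
sensor. For the ordinary sensors $j\in a\cup b$ we have $\|p_j\|\leq C$ and
$\|\Xi\|+\|u_j\|+\|z_j\|^2\leq CKT_{ab}$. Multiply out \eqref{eq:expand} and
divide by $KT_{ab}$. We get a bounded number of terms. Each is the inner
product of a vector that depends only on the row index with one that depends
only on the column index, both of norm at most $C$. Concatenating these
vectors, we can write on the block
\[
\Delta_{ij}=s\ip{\alpha_i}{\beta_j},\qquad
\|\alpha_i\|,\|\beta_j\|\leq1,\qquad s=CKT_{ab}.
\]
For each integer $m\geq0$ we have
$\ip{\alpha_i}{\beta_j}^m=\ip{\alpha_i^{\otimes m}}{\beta_j^{\otimes m}}$.
So, summing over the block,
\[
\Big|\sum M_{ij}\ip{\alpha_i}{\beta_j}^m\Big|
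\leq\|M\|\sqrt{|a||b|}\leq\eta\kappa k^2.
\]
Also $|M_{ij}|\leq M_{ij}+2$, so that $\sum|M_{ij}|\leq Ck^2$ over the block.

Given $\gamma>0$, choose a polynomial $\sum_m\gamma_mt^m$ that is within
$\gamma$ of $t^+$ on $[-1,1]$. The block then contributes at most
$Csk^2(\gamma+\eta\sum_m|\gamma_m|)$ in absolute value. By \eqref{eq:sumT},
the total is at most $CK(\gamma+\eta\sum_m|\gamma_m|)\nD$. We choose first
$\gamma$ and then $\eta$.
\end{proof}

\subsection{Exceptional Sensors}

For an affine function $\phi$ on $\R^r$, let $\|\phi\|_i$ be the maximum of
$|\phi(y)|$ over $\|y-p_i\|\leq R$. If we move sensor $i$ alone, possibly
into a higher dimension, then row $i$ of the EDM changes by an affine
function of $p_j$ that is nonnegative at $p_i$. The next lemma shows that
every exceptional row is close to one of this form.

\begin{lem}
\label{lem:rows}
Let $K$ be sufficiently large. For each $i\in S$ there is an affine function
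$\phi_i$ with $\phi_i(p_i)\geq0$ and $\|\phi_i\|_i\geq c\rho_i>0$, such that
\begin{align}
|\Delta_{ij}-\phi_i(p_j)|&\leq
C\Big(\rho_j+\tau_i+\sqrt{\rho_i(\rho_j+\tau_i)}\Big),\qquad j\in N_i,
\label{eq:entry}\\
\sum_{j\in N_i}|\Delta_{ij}-\phi_i(p_j)|&\leq CK^{-1/2}k\rho_i.
\label{eq:row}
\end{align}
In addition,
\begin{equation}
\label{eq:SS}
\sum_{ij\in\EE,\ i,j\in S}|\Delta_{ij}|\leq CK^{-1}\nD.
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:local} at $i$, and let
$\phi_i(y)=\|z_i\|^2+2\ip{u_i}{p_i-y}$. By \eqref{eq:expand},
\[
\Delta_{ij}-\phi_i(p_j)=(p_i-p_j)^T\Xi(p_i-p_j)-2\ip{u_j}{p_i-p_j}
+\|z_j\|^2-2\ip{z_i}{z_j}.
\]
Now \eqref{eq:entry} follows from \eqref{eq:localbound} and
$\tau_i\leq\rho_i$. Sum over $j$, using $\sum_{j\in N_i}\rho_j\leq k\tau_i$
and the Cauchy--Schwarz inequality. The result is at most
$Ck(\tau_i+\sqrt{\rho_i\tau_i})$, which gives \eqref{eq:row}. For large $K$
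this implies $k\rho_i\leq d_i\|\phi_i\|_i+k\rho_i/2$, and so
$\|\phi_i\|_i\geq c\rho_i$.

If $j\in N_i$, then all of $N_i$ is within two hops of $j$. So each
$j\in N_i\cap S$ has $\rho_j>(K/k)\sum_{l\in N_i}\rho_l$. It follows that
$|N_i\cap S|\leq k/K$ for every $i$. For an edge $ij$ with $i\in S$, Lemma
\ref{lem:local} gives $|\Delta_{ij}|\leq C(\rho_i+\rho_j)$. These two facts
give \eqref{eq:SS}.
\end{proof}

Fix $0<\delta<1$. We say that a nonzero affine function $\phi$ is
\emph{blocked at $i$} if
\[
\left|\{j:\ ij\in\LL,\ \phi(p_j)\geq\delta\|\phi\|_i\}\right|\geq\delta qk.
\]
A sensor that moves in a blocked direction must either stretch many LOS
edges or drag many LOS neighbours along. The second possibility is rare,
because of \eqref{eq:spectral}.

\begin{lem}
\label{lem:blocked}
Let $S_b=\{i\in S:\phi_i\mbox{ is blocked at }i\}$. There are constants
$K_\delta,C_\delta$ such that, if $K\geq K_\delta$ and \eqref{eq:spectral}
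holds, then
\[
k\sum_{i\in S_b}\rho_i\leq C_\delta\left(\Gamma+\eta^2\nD\right).
\]
\end{lem}

\begin{proof}
Each $i\in S_b$ has at least $\delta qk$ LOS neighbours $j$ with
$\phi_i(p_j)\geq c_1\rho_i$, where $c_1=c\delta$. By \eqref{eq:entry}, there
is $c_2=c_2(\delta)>0$ such that, for large $K$, each of these neighbours
satisfies
\[
\Delta_{ij}\geq c_1\rho_i/2\qquad\mbox{or}\qquad\rho_j>c_2\rho_i.
\]
If the first alternative holds for at least half of them, then
\[
k\rho_i\leq\frac4{\delta c_1}\cdot\frac1q\sum_{j:\ ij\in\LL}\Delta_{ij}^+.
\]
Such sensors contribute at most $4\Gamma/(\delta c_1)$ in total.

Let $X$ be the set of the remaining sensors in $S_b$. For $t$ an integer
power of $2$, put
\[
X_t=\{i\in X:\ t<\rho_i\leq2t\},\qquad Z_t=\{j:\ \rho_j>c_2t\}.
\]
Each $i\in X_t$ has at least $\delta qk/2$ LOS neighbours in $Z_t$. On the
other hand, for large $K$,
\[
|N_i\cap Z_t|\leq\frac{k\tau_i}{c_2t}\leq\frac{2k}{c_2K}\leq\frac{\delta k}4.
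\]
We apply \eqref{eq:spectral} to the indicator vectors of $X_t$ and $Z_t$:
\[
\frac{\delta k}4|X_t|\leq\sum_{i\in X_t,\ j\in Z_t}M_{ij}
\leq\eta k\sqrt{|X_t||Z_t|}.
\]
Thus $|X_t|\leq16\eta^2\delta^{-2}|Z_t|$. Since
$\sum_tt|Z_t|\leq(2/c_2)\sum_j\rho_j$, we conclude that
\[
\sum_{i\in X}\rho_i\leq\sum_t2t|X_t|
\leq\frac{64\eta^2}{\delta^2c_2}\sum_j\rho_j.\qedhere
\]
\end{proof}

\subsection{Error Bound and Uniqueness}

We now state two conditions. Each concerns one sensor at a time.
\begin{description}
\item[Mean condition.] For each $i$, every affine $\phi\neq0$ with
$\phi(p_i)\geq0$ and $\phi(m_i)\geq-\delta\|\phi\|_i$ is blocked at $i$.
\item[Median condition.] For each $i$, every affine $\phi\neq0$ such that
$\phi(p_j)\geq-\delta\|\phi\|_i$ for at least $(\frac12-\delta)d_i$
neighbours $j$ is blocked at $i$.
\end{description}
Note that $\sum_{j\in N_i}\phi(p_j)=d_i\phi(m_i)$. So the mean condition
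says, with a margin $\delta$, that $SNL_U$ would locate sensor $i$ if all the
other sensors were anchors. The next theorem shows that this is enough to
locate all of them with no anchors.

\begin{thm}
\label{thm:bound}
For every $r,\kappa,\delta$ there are $\eta,c_*,C_*>0$ with the following
property. If Assumption \ref{ass:cells}, the bound \eqref{eq:spectral}, and
the mean condition hold, then every EDM $D$, of any embedding dimension,
satisfies
\begin{equation}
\label{eq:bound}
c_*\sum_{ij\in\EE}|D_{ij}-D^*_{ij}|\leq
\sum_{ij\in\EE}(D^*_{ij}-D_{ij})
+\frac{C_*}q\sum_{ij\in\LL}(D_{ij}-D^*_{ij})^+.
\end{equation}
In particular, $Y^*$ is the unique optimum of $SNL_U$ for every admissible
$U$.
\end{thm}

\begin{proof}
Let $\EE_o$ be the set of edges with both ends ordinary. Then
\begin{align}
\nD&\leq\sum_{ij\in\EE_o}|\Delta_{ij}|+2k\sum_{i\in S}\rho_i,
\label{eq:split1}\\
\sum_{ij\in\EE}\Delta_{ij}&=\sum_{ij\in\EE_o}\Delta_{ij}
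+2\sum_{i\in S}\sum_{j\in N_i}\Delta_{ij}
-\sum_{ij\in\EE,\ i,j\in S}\Delta_{ij}.
\label{eq:split2}
\end{align}
We bound the three terms in \eqref{eq:split2}. Since $t=2t^+-|t|$, Lemma
\ref{lem:ordinary} gives
\[
\sum_{ij\in\EE_o}\Delta_{ij}\leq
-\sum_{ij\in\EE_o}|\Delta_{ij}|+2\Gamma+2\theta\nD.
\]
If $i\in S\setminus S_b$, then the mean condition forces
$\phi_i(m_i)<-\delta\|\phi_i\|_i\leq-c\delta\rho_i$. By \eqref{eq:row}, for
large $K$,
\[
\sum_{j\in N_i}\Delta_{ij}\leq d_i\phi_i(m_i)+CK^{-1/2}k\rho_i
\leq-c_3k\rho_i,
\]
where $c_3=c_3(\delta)\in(0,1]$ does not depend on $K$. If $i\in S_b$, then
$\sum_{j\in N_i}\Delta_{ij}\leq k\rho_i\leq-c_3k\rho_i+2k\rho_i$, and we use
Lemma \ref{lem:blocked}. For the last term we use \eqref{eq:SS}. Together
with \eqref{eq:split1}, this gives
\[
\sum_{ij\in\EE}\Delta_{ij}\leq
-\left(c_3-2\theta-4C_\delta\eta^2-CK^{-1}\right)\nD+(2+4C_\delta)\Gamma.
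\]
Take $\theta=c_3/8$, then $K$ large, and then $\eta$ small. We obtain
\eqref{eq:bound} with $c_*=c_3/2$.

If $U$ is admissible, then $Y^*$ is feasible, and $\Gamma=0$ for every
feasible $Y$. So the objective value of $Y$ exceeds that of $Y^*$ by at least
$c_*\nD$. By Corollary \ref{cor:zero}, this is positive unless $Y=Y^*$.
\end{proof}

If we compare only configurations in $\R^r$ that both explain the data, then
the median condition is enough.

\begin{thm}
\label{thm:unique}
For every $r,\kappa,\delta$ there is $\eta>0$ with the following property.
Let $(P,\LL)$ and $(P',\LL')$ have the same edge set $\EE$. Suppose that both
satisfy Assumption \ref{ass:cells}, the bound \eqref{eq:spectral}, and the
median condition, with the same $k$ and $q$. If some $U$ is admissible for
both, then $P$ and $P'$ have the same EDM.
\end{thm}

\begin{proof}
Let $D$ be the EDM of $P'$. Then $\Delta\leq0$ on $\LL$ and $\Delta\geq0$ on
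$\LL'$. We apply the lemmas twice: to $(P,\LL)$ with error $\Delta$, and to
$(P',\LL')$ with error $-\Delta$. In both cases $\Gamma=0$. The numbers
$\rho_i,\tau_i$ depend only on $\EE$ and $|\Delta|$, so the set $S$ is the
same in both cases. Lemma \ref{lem:ordinary} gives
$\sum_{ij\in\EE_o}|\Delta_{ij}|\leq2\theta\nD$.

Let $i\in S$, and suppose that $\Delta_{ij}\geq0$ for at least half of the
$j\in N_i$. By \eqref{eq:row}, the number of $j\in N_i$ with
$|\Delta_{ij}-\phi_i(p_j)|>\delta\|\phi_i\|_i$ is at most
$Ck/(\delta\sqrt K)$. This is at most $\delta d_i$ for large $K$. By the
median condition, $\phi_i$ is blocked at $i$ in $(P,\LL)$. Otherwise
$-\Delta_{ij}\geq0$ for at least half of the $j\in N_i$, and the same
argument applies in $(P',\LL')$. Hence Lemma \ref{lem:blocked} gives
$k\sum_{i\in S}\rho_i\leq2C_\delta\eta^2\nD$.

By \eqref{eq:split1}, $\nD\leq(2\theta+4C_\delta\eta^2)\nD$. With
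$\theta=\frac14$ and $\eta$ small, we get $\nD=0$. Now apply Corollary
\ref{cor:zero}.
\end{proof}

\section{Thresholds for Random Networks}
\label{sect:random}

We return to Assumption \ref{ass:random} and to the original scale. The
constants $c,C$ now depend only on $\Omega$. Shrinking $\Omega$ towards a
point $x\in\Omega$ shows that, for $s\leq\diam\Omega$, the part of $\Omega$
within distance $s$ of $x$ contains a ball of radius $cs$. Therefore $v$ and
$h$ satisfy
\begin{equation}
\label{eq:f}
cR^r\leq f\leq CR^r.
\end{equation}
For any such $f$, \eqref{eq:qf} gives $c\log n\leq q[f]\,nf(x)\leq C\log n$.
So, for $t>0$,
\begin{equation}
\label{eq:sharp}
n\int_\Omega \exp\left(-(1+t)q[f]nf\right)\leq n^{-ct},\qquad
n\int_\Omega \exp\left(-(1-t)q[f]nf\right)\geq n^{ct}.
\end{equation}

We use two published inequalities, besides those of Chernoff and Hoeffding.
\begin{itemize}
\item (Vapnik--Chervonenkis, \cite[Theorem 12.5]{DGL}.) For $d$ independent
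samples from a distribution on $\R^r$, the probability that the empirical and
true measures of some halfspace differ by more than $t$ is at most
$8(d+1)^{r+1}\exp(-dt^2/32)$.
\item (Bandeira--van Handel, \cite[Corollary 3.12, Remark 3.13]{BvH}.) Let
$X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal
are independent, have mean zero, and are at most $1$ in absolute value. Let
$\sigma^2=\max_i\sum_j\mathbb{E}X_{ij}^2$. Then
$\Pr(\|X\|\geq C_0\sigma+t)\leq n\exp(-t^2/C_0)$ for all $t\geq0$, where
$C_0$ is an absolute constant.
\end{itemize}

\subsection{Properties of Random Networks}

Fix a maximal $R/16$-separated subset of $\Omega$. Its Voronoi diagram
partitions $\Omega$ into at most $CR^{-r}$ \emph{regions} of diameter at most
$R/8$. The sensors in one region form a cell.

\begin{lem}
\label{lem:typical}
The following hold w.h.p.
\begin{enumerate}
\item After scaling to $R=1$, these cells satisfy Assumption
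\ref{ass:cells}, with $\kappa$ depending only on $\Omega$.
\item Uniformly over sensors $i$ and halfspaces $H$,
\[
|\{j\in N_i:p_j\in H\}|=n\vol(\Omega_{p_i}\cap H)+o(k),\qquad
\|m_i-g(p_i)\|=o(R).
\]
\item If $q\geq q_0$, then $\|M\|=o(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Each region contains a ball of radius $cR$. Inside this ball fix $r+1$
disjoint balls of radius $c'R$, centred at the vertices of a regular simplex
of diameter $cR/2$. Take $c'$ so small that any choice of one point from each
gives a simplex whose heights are at least $c'R$. Since $k/\log n\to\infty$,
Chernoff's bound shows that w.h.p.\ every region and every small ball
contains between $ck$ and $Ck$ sensors. For a cell $a$, take the centroids of
the sensors in its $r+1$ small balls. Define $\lambda_a(x)$ by dividing each
barycentric coordinate of $x$, with respect to these centroids, equally among
the sensors of the corresponding ball. This gives Item 3 of Assumption
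\ref{ass:cells}.

Item 1 of that assumption follows by a packing argument. Given two sensors,
divide the segment between them into steps of length at most $R/8$. The
segment lies in $\Omega$, and the regions that contain consecutive points
have linked cells. This gives Item 2 and connectivity.

2. Condition on $p_i$. By Chernoff's bound, $d_i=nv(p_i)+o(k)$ with
probability $1-o(1/n)$. Given $d_i$ as well, the neighbours are independent
and uniform in $\Omega_{p_i}$. Apply the Vapnik--Chervonenkis and Hoeffding
inequalities with relative accuracy $((\log n)/k)^{1/4}$, and take a union
bound over $i$.

3. Condition on $P$, and take $X=A_\LL-qA_\EE=qM$. Then $\sigma^2\leq Cqk$,
and $qk\geq c\log n$. So w.h.p.\ $\|X\|\leq C\sqrt{qk}=o(qk)$.
\end{proof}

\subsection{Recovery above the Thresholds}

\begin{lem}
\label{lem:conditions}
For each $0<\epsilon<1$ there is $\delta>0$ such that the following holds. If
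$q\geq(1+\epsilon)q[h]$, then w.h.p.\ the mean condition holds. If
$q\geq(1+\epsilon)q[v/2]$, then w.h.p.\ the median condition holds.
\end{lem}

\begin{proof}
Let $f=h$ in the first case, and $f=v/2$ in the second. Let
$\delta\leq1/12$. Condition on a $P$ that satisfies Item 2 of Lemma
\ref{lem:typical}. Fix $i$, and let $\phi$, with $\|\phi\|_i=1$, be a
function that the condition requires to be blocked. We claim that, for large
$n$,
\begin{equation}
\label{eq:vol}
\vol\left(\Omega_{p_i}\cap\{\phi\geq-2\delta\}\right)\geq f(p_i)-C\delta R^r.
\end{equation}
In the first case, $\|\nabla\phi\|\leq1/R$ shows that $\{\phi\geq-2\delta\}$
contains $g(p_i)$ as well as $p_i$. So \eqref{eq:vol} follows from the
definition of $h$. In the second case, this set contains at least
$(\frac12-\delta)d_i$ neighbours, and \eqref{eq:vol} follows from Lemma
\ref{lem:typical}.

If the slab $\{|\phi|\leq3\delta\}$ meets the ball of radius $R$ about $p_i$,
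then $2R\|\nabla\phi\|\geq1-3\delta$. So the slab meets this ball in volume
at most $C\delta R^r$. By \eqref{eq:vol} and Lemma \ref{lem:typical}, at
least $(1-C\delta)nf(p_i)$ neighbours $j$ have $\phi(p_j)\geq3\delta$.

Let $\Phi_i$ be a $\delta$-net in the unit sphere of $\|\cdot\|_i$. Its size
$\Phi$ can be taken to depend only on $r$ and $\delta$. Choose
$\psi\in\Phi_i$ with $\|\psi-\phi\|_i\leq\delta$, and let
$T=\{j\in N_i:\psi(p_j)\geq2\delta\}$. Then $|T|\geq(1-C\delta)nf(p_i)$, and
$\phi(p_j)\geq\delta$ on $T$. So $\phi$ is blocked if the number $\xi$ of LOS
edges from $i$ to $T$ is at least $\delta qk$. By Markov's inequality applied
to $\delta^\xi$,
\[
\Pr(\xi<\delta qk\mid P)\leq
\exp\left(\delta qk\log\tfrac1\delta-(1-\delta)q|T|\right)
\leq\exp\left(-(1+\tfrac\epsilon2)q[f]\,nf(p_i)\right),
\]
provided that $\delta$ is small in terms of $\epsilon$. At most $\Phi$ sets
$T$ occur for each $i$. We sum over them and over $i$, and average over $P$.
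By \eqref{eq:sharp}, the probability of failure is at most
$\Phi n^{-c\epsilon}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Items 1 and 3]
Item 1 follows from Theorem \ref{thm:bound} and Lemmas \ref{lem:typical} and
\ref{lem:conditions}.

For Item 3, note that $q[v/2]=2q_0$. Take $\kappa$ from Lemma
\ref{lem:typical}, $\delta$ from Lemma \ref{lem:conditions} with $\epsilon/2$
in place of $\epsilon$, and $\eta$ from Theorem \ref{thm:unique}. The decoder
looks for a pair $(P',\LL')$ that has edge set $\EE$, satisfies the three
hypotheses of Theorem \ref{thm:unique}, and makes $U$ admissible. These are
semialgebraic conditions. It returns the EDM of $P'$, or $0$ if there is no
such pair. By Theorem \ref{thm:unique}, the output does not depend on the
pair chosen. And w.h.p.\ the true pair $(P,\LL)$ is such a pair, for every
admissible $U$.
\end{proof}

\subsection{Failure below the Thresholds}

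Below a threshold, many sensors have no LOS edge into a prescribed halfspace.
We need to select such sensors without revealing anything about their exact
positions.

\begin{lem}
\label{lem:free}
Let $f$ satisfy \eqref{eq:f}, and let $q\leq(1-\epsilon)q[f]$. Let
$T_i\subseteq N_i$ be sets determined by $P$, such that w.h.p.\
$|T_i|\leq nf(p_i)+o(k)$ for all $i$. Using additional randomness, we can
define a set $W$ of sensors such that:
\begin{enumerate}
\item $W\subseteq V_0:=\{1,\ldots,\lfloor n/\log^2n\rfloor\}$, and
$|W|\to\infty$ in probability;
\item w.h.p., no $i\in W$ has an LOS edge to $T_i\cup W$;
\item the conditional law of $W$ given $P$ depends only on $\EE$ and on the
numbers $f(p_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on $P$, and put $\pi_i=(1-q)^{(1+\epsilon)nf(p_i)}$. Let
$i\in V_0$. If $|T_i|\leq(1+\epsilon)nf(p_i)$, then the event that $i$ has no
LOS edge to $T_i\setminus V_0$ has probability at least $\pi_i$. We intersect
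it with an independent coin toss to get an event $E_i$ of probability exactly
$\pi_i$. If $|T_i|$ is larger, which w.h.p.\ happens for no $i$, we let $E_i$
be an independent coin toss of probability $\pi_i$. The events $E_i$ involve
disjoint sets of edges, none of them inside $V_0$. So they are independent of
each other and of the LOS edges inside $V_0$.

Let $W$ be the set of $i\in V_0$ such that $E_i$ occurs and $i$ has no LOS
edge to $V_0$. Items 2 and 3 are then clear.

Now remove the conditioning. The number of events $E_i$ that occur is
binomial, with mean $\mu=|V_0|\,\mathbb{E}\pi_1$. Since $q\to0$, we have
$\pi_i\geq\exp(-(1-\epsilon^2/2)q[f]nf(p_i))$ for large $n$. So
$\mu\to\infty$ by \eqref{eq:sharp}. The expected number of $i\in V_0$ for
which $E_i$ occurs but $i\notin W$ is at most
$\mu\cdot CqR^r|V_0|\leq C\mu/\log n$. Hence w.h.p.\ $|W|\geq\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Item 2]
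For each $i$, take a halfspace that attains $h(p_i)$. By Lemma
\ref{lem:typical}, w.h.p.\ we can move its boundary by $o(R)$ to get an open
halfspace $H_i$ that contains $p_i$ and $m_i$. The sets
$T_i=\{j\in N_i:p_j\in H_i\}$ satisfy the hypothesis of Lemma \ref{lem:free}
with $f=h$. So w.h.p.\ some sensor $i$ has no LOS edge to $T_i$.

Write $H_i=\{\phi>0\}$, where $\phi(y)=s+2\ip u{p_i-y}$ and $s>0$. For small
$t>0$, move sensor $i$ to the point
\[
\left(p_i+tu,\ \sqrt{ts-t^2\|u\|^2}\right)\in\R^{r+1},
\]
and leave the others in $\R^r\times\{0\}$. The new EDM $D$ has
$D_{ij}=D^*_{ij}+t\phi(p_j)$ for $j\neq i$. So $D\leq D^*$ on $\LL$, and the
entrywise maximum $U=\max\{D,D^*\}$ is admissible. For this $U$, the matrix
$D$ is feasible. Its objective value is smaller than that of $D^*$ by
$2td_i\phi(m_i)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Item 4]
We first pair each position with a nearby, equally likely, position. Cut
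$\Omega$ into convex pieces by a grid of mesh $R/\log n$. In each piece
choose a point $x_0$, and a unit vector $u$ such that the hyperplane through
$x_0$ normal to $u$ bisects $\Omega_{x_0}$. Such a $u$ exists by continuity,
since $r\geq2$. Put $f=v(x_0)/2$ on the piece. Then $f=(1+o(1))v/2$
uniformly, and so $q\leq(1-\epsilon/3)q[f]$ for large $n$.

Fill each piece, up to a small remainder, with disjoint small open cubes that
have a face normal to $u$. Let $\sigma:\Omega\to\Omega$ reflect each cube in
its central hyperplane normal to $u$, and fix the remainder. Then $\sigma$ is
an involution that preserves both volume and $f$. The \emph{orbit} of $P$
consists of the configurations obtained by applying $\sigma$ to any subset of
the sensors. Take the cubes so small, depending on $n$, that w.h.p.\ the
orbit has $2^n$ members, all with the same edge set $\EE$. Call such an orbit
regular. Given its orbit, $P$ is uniformly distributed on it.

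Let
\[
T_i=\{j\in N_i:\ \|p_j-p_i\|<\|p_j-\sigma(p_i)\|\}.
\]
For a regular orbit, $T_i$ is cut out by a hyperplane that is normal to $u$
and passes within $o(R)$ of $x_0$. By Lemma \ref{lem:typical}, w.h.p.\
$|T_i|\leq nf(p_i)+o(k)$ for all $i$. Let $W$ be given by Lemma
\ref{lem:free}. Let $\mathcal P$ be the set of configurations obtained from
$P$ by applying $\sigma$ to a subset of $W$, and define
\[
U_{ij}=\max_{P'\in\mathcal P}\|p_i'-p_j'\|^2,\qquad ij\in\EE.
\]
This $U$ is admissible w.h.p. Indeed, $U\geq D^*$, with equality if
$i,j\notin W$. And if $ij\in\LL$ with $i\in W$, then $j\notin T_i\cup W$, so
the maximum is attained at $P$.

By Item 3 of Lemma \ref{lem:free}, $W$ is independent of $P$ given a regular
orbit. So, given the orbit, $W$, and the positions of the sensors outside
$W$, the configuration $P$ is uniform on the $2^{|W|}$ members of
$\mathcal P$, while the data $(\EE,U)$ are fixed. These members have distinct
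EDMs, because the sensors outside $V_0$ almost surely span $\R^r$ affinely.
Hence any decoder returns $D^*$ from this $U$ with probability at most
$\mathbb{E}\,2^{-|W|}+o(1)=o(1)$.
\end{proof}

\section{Estimating Sensor Positions from Noisy Data}
\label{sect:noise}

Theorem \ref{thm:bound} controls the error on the edges. We first pass from
the edges to all pairs.

\begin{lem}
\label{lem:allpairs}
Suppose that Item 1 of Lemma \ref{lem:typical} holds. Then every EDM $D$
satisfies
\[
\frac1{n^2}\sum_{i,j=1}^n|\Delta_{ij}|\leq\frac C{R^4}\cdot\frac{\nD}{nk}.
\]
\end{lem}

\begin{proof}
Let $\ell=\lceil8\diam\Omega/R\rceil\geq8$. Fix $i\neq j$, and let
$x_s=p_i+\frac s\ell(p_j-p_i)$ for $0\leq s\leq\ell$. For $0<s<\ell$, let
$a_s$ be the cell whose region contains $x_s$, and put
\[
\alpha^s=\lambda_{a_s}(x_s),\qquad\omega_s=\frac1k\sum_{l\in a_s}\rho_l.
\]
At the two ends put $\alpha^0=e_i$, $\omega_0=\rho_i$, and $\alpha^\ell=e_j$,
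$\omega_\ell=\rho_j$. Any three consecutive vectors $\alpha^s$ are supported
on a common clique. Hence
$|(\alpha^s)^T\Delta\alpha^{s'}|\leq C(\omega_s+\omega_{s'})$ if
$|s-s'|\leq2$.

Let $y_s=\sum_l(\alpha^{s+1}_l-\alpha^s_l)w_l$ for $0\leq s<\ell$. Apply
\eqref{eq:alpha} to the first and to the second differences of the
$\alpha^s$. The $x_s$ are equally spaced on a line, so we get
\[
\sum_s\left|\|y_s\|^2-D^*_{ij}/\ell^2\right|+\sum_s\|y_{s+1}-y_s\|^2
\leq C\sum_s\omega_s.
\]
Now
\[
D_{ij}=\Big\|\sum_sy_s\Big\|^2
=\ell\sum_s\|y_s\|^2-\sum_{s<s'}\|y_s-y_{s'}\|^2,
\]
and the last sum is at most $\ell^3\sum_s\|y_{s+1}-y_s\|^2$. Therefore
$|\Delta_{ij}|\leq C\ell^3\sum_s\omega_s$.

We sum this over all pairs. For fixed $s$, the point $x_s$ lies in a given
region for at most $Cnk$ pairs $(i,j)$. Indeed, one of $p_i,p_j$ has weight
at least $\frac12$ in $x_s$. Once the other is fixed, it is confined to a set
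of diameter at most $R/4$. So for each $s$, the sum of $\omega_s$ over all
pairs is at most $Cn\sum_l\rho_l=Cn\nD/k$. The result follows, since
$\ell\leq C/R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Here the constants also depend on $\epsilon$. By Lemmas \ref{lem:typical} and
\ref{lem:conditions}, w.h.p.\ \eqref{eq:spectral} and \eqref{eq:bound} hold.
Let $D=\KK(Y)$. Since $Y^*$ is feasible and $Y$ is optimal,
$\sum_{ij\in\EE}(D^*_{ij}-D_{ij})\leq0$. On $\LL$ we have $\Delta\leq\nu$, so
$\Gamma\leq\nu\,e^T(A_\EE+M)e\leq C\nu nk$. Now \eqref{eq:bound} gives the
first estimate.

Let $\|\cdot\|_1$ denote the sum of the absolute values of all the entries.
By Lemma \ref{lem:allpairs}, $\|\Delta\|_1\leq Cn^2\nu/R^4$. Since
$Y-Y^*=-\frac12J\Delta J$, we have
\[
\|Y-Y^*\|_1\leq2\|\Delta\|_1,\qquad
\trace(Y-Y^*)=\frac1{2n}e^T\Delta e.
\]
It remains to bound $Z=Y-Y_r\succeq0$. Let $\Pi=JP(P^TJP)^{-1}P^TJ$ be the
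orthogonal projection onto the range of $Y^*$. By the law of large numbers,
w.h.p.\ $P^TJP\succeq cnI$, so the entries of $\Pi$ are at most $C/n$ in
absolute value. The sum of the $r$ largest eigenvalues of $Y$ is at least
$\trace\Pi Y$. Hence
\[
\|Z\|_1\leq n\trace Z\leq n\trace\left((I-\Pi)Y\right)
=n\trace\left((I-\Pi)(Y-Y^*)\right)\leq C\|\Delta\|_1.\qedhere
\]
\end{proof}

\begin{rem}
No measurement has to be exact. Suppose that, given $P$, the errors
$U_{ij}-D^*_{ij}$ are independent and nonnegative, and that each is at most
$t$ with probability at least $t/s$, for $0\leq t\leq s$. Their laws are
otherwise arbitrary and unknown. Take $q=2q_1$ and $\nu=sq$, and let $\LL$ be
a suitable random subset of the edges with error at most $\nu$. By Theorem
\ref{thm:noise}, the mean error on the edges is $O(s(\log n)/k)$. Up to the
logarithm, it decreases like the inverse of the degree, rather than the
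inverse square root.
\end{rem}

\section{Concluding Remarks}
\label{sect:concl}

We have studied SNL when the measurements are upper bounds and almost none of
them are tight. The results are as follows.
\begin{enumerate}
\item On a network covered by cliques, every EDM differs from the true one
locally by a matrix of the special form \eqref{eq:expand}, with linear
bounds. As a result, the $\ell_1$ relaxation is exact once the LOS graph is
spectrally close to the range graph and each sensor could be located with all
the others as anchors.

\item For random networks, exact recovery has a sharp threshold at $2q_0$,
and the SDP has a sharp threshold at $q_1\leq(1+1/r)^rq_0$.

The decoder that we use between $2q_0$ and $q_1$ is an exhaustive search. We
do not know whether a polynomial time method always reaches $2q_0$. In the
plane, the factor at stake is at most $9/8$.

\item The error under noise is linear in the error on the LOS edges. It does
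not depend on the size of the NLOS errors.

\item The results are asymptotic and for fixed dimension, and we have not
tried to make the constants practical. Theorem \ref{thm:bound} does not
require independence, but it does require \eqref{eq:spectral}. A long wall
that blocks all the links across it violates this condition. Obstacles of
that kind need a different analysis.
\end{enumerate}

\end{document}
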